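# A Short Proof of the Meyer–Wolff Reduction for Memory Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lock-free data structures that reclaim their own memory are hard to verify, in part because any freed address may be allocated again. Meyer and Wolff showed that an analysis can be confined to computations that reuse at most one address. Their theorem has three premises: these computations contain no pointer race, they contain no harmful ABA, and the specification of the memory reclamation supports elision. The original proof rests on 26 auxiliary statements.

We give a self-contained proof of the full theorem from three short lemmas. We record the invalidity of a pointer as a mark on the value it holds, and we hide every marked value except the one for the reusable address. The required correspondence between memories then becomes an equality. One argument shows that all commands preserve it, and the elision of an address leaves it untouched. The proof treats the reclamation specification as a plain set of histories and uses no automata.

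## 1 Introduction

Without a garbage collector, a lock-free data structure hands its removed nodes to a safe memory reclamation (SMR) algorithm, such as hazard pointers [Michael 2002] or epochs [Fraser 2004]. The algorithm frees the nodes at some later time, and the allocator may then return their addresses while old pointers to them still exist. A verifier has to account for all the aliasing that results.

Meyer and Wolff [2019, Theorem 5.20] removed most of this burden. They consider the computations in which at most one address is reused. Suppose these are free from pointer races and harmful ABAs, and the SMR specification supports elision. Then every computation with unrestricted reuse agrees with one of them on the control locations and on the valid memory.

Their proof is an induction that keeps, for each address $a$, a mimicking computation in which only $a$ is reused. The premises are tailored to this induction, and we retain it. The bulk of the proof, Appendix D of the extended version, is spent on maintaining three relations between the computations. One lemma there establishes six goals for each of thirteen command forms. Ten further statements develop the renaming of addresses, down to the guards of the automata that specify the SMR algorithm.

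We show that this machinery can be dropped. Once validity is part of the stored value, assignments and assertions merely copy values, and their different forms need not be told apart. The memory conditions in the three relations say that two computations have the same *view*. An address that must be elided does not occur in the view, so there is nothing to re-establish after freeing or renaming it. Finally, the specification is invariant under renaming by a special case of one of the premises.

The contributions are as follows:

- §4.1 introduces marked memories and views,
- §4.2–§4.4 prove the reduction, including the stronger per-address statement [Meyer and Wolff 2019, Lemma 5.19], and
- §5 obtains two variants with modified premises from the same argument.

We sketch the idea in §2, give all definitions in §3, and turn to earlier work in §6. No earlier result is used in the proofs. The separate compositionality theorem of Meyer and Wolff is not our subject.

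## 2 The Proof Idea on an Example

Let a computation $\tau$ allocate address $b$ into pointer $p$ and retire it. After $b$ is freed, $\tau$ allocates it again, into $q$. Let $\sigma$ do the same, except that its first allocation returns another address $b'$. In both, $p$ is dangling. We indicate this by a mark $\dagger$ on its value:

$$\tau:\quad p\mapsto b^\dagger,\ \ q\mapsto b \qquad\qquad \sigma:\quad p\mapsto b'^{\,\dagger},\ \ q\mapsto b .$$

Fix a third address $a$ and hide all marked values other than $a^\dagger$. The two memories now look the same. They continue to do so after $q.\mathtt{next}:=p$, or any other assignment that does not dereference $p$, because the mark travels with the value. Moreover, $b'$ is nowhere to be seen. Should $\tau$ allocate $b'$ later, we can first rename $b'$ in $\sigma$ without visible effect.

The command $\mathtt{assert}\ p=q$ does distinguish $\tau$ from $\sigma$. This is an ABA. Its outcome becomes visible if we take $a=b$, so the computation that mimics $\tau$ for $b$ can execute it. The premise on ABAs then carries the step over to the other addresses.

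## 3 Programs and Premises

The model and the notions in this section are those of Meyer and Wolff [2019, §§3–5 and Appendix C].

### 3.1 Computations

*Memory.* Let $\mathit{Adr}$ be an infinite set of addresses, disjoint from the data values. The *pointer expressions* are the pointer variables $p,q$ and the selectors $b.\mathtt{next}$ with $b\in\mathit{Adr}$. The *data expressions* are the data variables $x,y$ and the selectors $b.\mathtt{data}$. A memory maps pointer expressions to addresses, $\mathtt{seg}$ (uninitialized), or $\bot$ (undefined). It maps data expressions to data values or $\bot$. Initially, pointer variables hold $\mathtt{seg}$, data variables hold $0$, and selectors hold $\bot$.

*Histories.* A *history* is a finite sequence of events. An event is a call $f(t,\bar v,\bar d)$ by thread $t$ with addresses $\bar v$ and data $\bar d$, a return $\mathtt{exit}(t)$, or $\mathtt{free}(b)$. The SMR specification is a set $\mathcal S$ of histories. Meyer and Wolff define it by an observer automaton, but we do not need this. The behavior permitted on address $c$ after history $h$ is

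$$\mathcal F(h,c)=\{\,h' \mid h.h'\in\mathcal S \text{ and } h' \text{ frees no address other than } c\,\}.$$

*Semantics.* A computation $\tau$ of a program $D$ is a finite sequence of actions, each consisting of a thread, a command, and a memory update. It determines a memory $m_\tau$, a history $\mathcal H(\tau)$, and control locations $\mathit{ctrl}(\tau)$. We abbreviate $\mathcal F(\mathcal H(\tau),c)$ to $\mathcal F(\tau,c)$. The control locations determine which commands each thread may execute next, and their change depends only on the thread and the command. Frees come from the environment and do not affect control.

An address is *fresh* if it has never been allocated or freed. It is *allocated* if some allocation has returned it and it has not been freed since. For $X\subseteq\mathit{Adr}$, the set $[\![D]\!]_X$ contains the computations built from the following steps in accordance with the control flow.

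- **Assignments** are $p:=q$, $\ p:=q.\mathtt{next}$, $\ p.\mathtt{next}:=q$, $\ x:=q.\mathtt{data}$, $\ p.\mathtt{data}:=x$, and $x:=\mathtt{op}(\bar y)$. They have the usual effect and are enabled if the dereferenced variable, if any, holds an address.
- **Assertions** compare two pointer variables ($=,\neq$) or two data variables ($=,\neq,<$). They are enabled if the comparison is true.
- **Calls** $\mathtt{enter}\ f(\bar p,\bar x)$ are enabled if all $p_i$ hold addresses. They emit $f(t,m_\tau(\bar p),m_\tau(\bar x))$. **Returns** emit $\mathtt{exit}(t)$.
- **Allocations** $p:=\mathtt{malloc}$ pick a data value $d$ and an address $b$ that is fresh, or is in $X$ and not allocated. They set $p\mapsto b$, $\ b.\mathtt{next}\mapsto\mathtt{seg}$, and $b.\mathtt{data}\mapsto d$.
- **Frees** $\mathtt{free}(b)$ are enabled if $\mathcal H(\tau).\mathtt{free}(b)\in\mathcal S$. They emit this event and set both selectors of $b$ to $\bot$.

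We write $[\![D]\!]_a$ for $[\![D]\!]_{\{a\}}$ and put $[\![D]\!]_{\mathit{one}}=\bigcup_a[\![D]\!]_a$.

### 3.2 Relating Computations

**Definition 3.1 (Validity).** At the start, the *valid* pointer expressions are the pointer variables. Validity changes only as follows.

- The target of a pointer assignment inherits the validity of the source.
- Allocating $b$ into $p$ validates $p$ and $b.\mathtt{next}$.
- Freeing $b$ invalidates $b.\mathtt{next}$ and all expressions that hold $b$.
- Asserting $p=q$ validates both variables if one of them is valid.

For the initial state we follow the formal definition in Appendix C.3 of Meyer and Wolff, on which their proof is based.

Let $\mathit{ref}(\tau)$ be the set of addresses held by valid pointer expressions. The *valid addresses* are

$$\mathit{vadr}(\tau)=\mathit{ref}(\tau)\cup\{\,b\mid b.\mathtt{next}\text{ is valid}\,\}.$$

We call an expression *accessible* if it is a variable or a selector of an address in $\mathit{ref}(\tau)$.

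**Definition 3.2 (Relations).**

- *Similarity*, $\tau\sim\sigma$, means that the two computations agree on the control locations, on which pointer expressions are valid, and on the values of all valid pointer expressions and accessible data expressions.
- *Behavior inclusion*, $\tau\lessdot\sigma$, means that $\mathcal F(\tau,c)\subseteq\mathcal F(\sigma,c)$ for all $c\in\mathit{vadr}(\tau)$.
- *Memory equivalence*, $\tau\simeq_a\sigma$, has three parts. First, $m_\tau(e)=a\iff m_\sigma(e)=a$ for all pointer expressions $e$ accessible after $\tau$. Second, $a$ is allocated after both computations or after neither. Third, $\mathcal F(\tau,a)\subseteq\mathcal F(\sigma,a)$.

### 3.3 The Premises

**Definition 3.3 (Pointer Race Freedom).** A computation is *safe* if none of its actions dereferences an invalid variable. The set $[\![D]\!]_{\mathit{one}}$ is *pointer race free* if its computations are safe and their calls satisfy the following. If $\mathtt{enter}\ f(\bar p,\bar x)$ emits $f(t,\bar v,\bar d)$ after history $h$, then

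$$\mathcal F(h.f(t,\bar u,\bar d),c)\subseteq\mathcal F(h.f(t,\bar v,\bar d),c)$$

for all addresses $c$ and $\bar u$ such that $u_i=v_i$ whenever $p_i$ is valid or $v_i=c$.

**Definition 3.4 (Elision Support).** Let $h[b/b']$ be $h$ with $b$ and $b'$ exchanged. The specification *supports elision* if, for all histories and addresses:

- **(E1)** $\mathcal F(h,c)=\mathcal F(h[b/b'],c)$ if $c\notin\{b,b'\}$.
- **(E2)** $\mathcal F(h,a)\subseteq\mathcal F(h',a)$ implies $\mathcal F(h,b)\subseteq\mathcal F(h',b)$ if $b$ does not occur in $h'$.
- **(E3)** $\mathcal F(h.\mathtt{free}(b),c)=\mathcal F(h,c)$ if $c\neq b$ and $h.\mathtt{free}(b)\in\mathcal S$.

The original (E3) omits the condition $h.\mathtt{free}(b)\in\mathcal S$, so we assume slightly less.

**Definition 3.5 (Harmful ABAs).** The set $[\![D]\!]_{\mathit{one}}$ is *free from harmful ABAs* if the following holds. Let $\mathit{act}$ be an assertion, $\gamma.\mathit{act}\in[\![D]\!]_b$, $\ \sigma\in[\![D]\!]_a$, and $\gamma\sim\sigma$. Then there is $\rho\in[\![D]\!]_a$ with

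$$\gamma.\mathit{act}\sim\rho,\qquad \gamma.\mathit{act}\lessdot\rho,\qquad \sigma\simeq_a\rho .$$

## 4 Reducing Reuse to One Address

We assume the three premises throughout this section. Section 4.1 defines views. Section 4.2 treats a step taken by both computations, and Section 4.3 treats changes to only one of them. Section 4.4 carries out the induction.

### 4.1 Marked Memories and Views

The *marked memory* $M_\tau$ is $m_\tau$ with each invalid pointer expression holding $v^\dagger$ in place of its value $v$. By Definition 3.1, an action that changes the marked memory does so in one of three ways.

- **Copy.** It copies the content of one expression, with its mark if any, to another. This covers the assignments other than $\mathtt{op}$. It also covers $\mathtt{assert}\ p=q$ with exactly one valid variable, which is copied to the other. In a safe computation, source and target are accessible.
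- **Write.** An $\mathtt{op}$ or an allocation writes unmarked values.
- **Free.** The action $\mathtt{free}(b)$ replaces each unmarked value $b$ by $b^\dagger$, and then sets $b.\mathtt{next}\mapsto\bot^\dagger$ and $b.\mathtt{data}\mapsto\bot$.

**Lemma 4.1 (Invariants).** *Along a safe computation the following hold.*

1. *No action adds an address to $\mathit{ref}$ or $\mathit{vadr}$, except that an allocation of $b$ adds $b$. Hence an expression becomes accessible only when an allocation overwrites it.*
2. *Valid addresses are allocated.*
3. *Every accessible marked expression holds $c^\dagger$ for an address $c$ that was freed at some earlier point.*

*Proof.* (1) An unmarked address that is copied already lies in $\mathit{ref}$. So does an address whose selector is the target of a copy. An $\mathtt{op}$ touches no pointer, and a free validates nothing.

(2) Initially there is no valid address. By (1), an address is allocated when it becomes valid. It stays allocated until it is freed, and the free removes it from $\mathit{vadr}$.

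(3) Initially no accessible expression is marked. By (1), it suffices to inspect the expressions that an action overwrites. A copy takes its value from an accessible source, and a write stores no mark. A free of $b$ stores $b^\dagger$, and it stores $\bot^\dagger$ only in $b.\mathtt{next}$, which is inaccessible afterwards. ∎

**Definition 4.2 (View).** Fix an address $a$. An expression is *visible* if it is

- a valid pointer expression,
- an accessible data expression, or
- an accessible pointer expression that holds $a^\dagger$.

Otherwise it is *hidden*. The *$a$-view* of $\tau$ consists of $\mathit{ctrl}(\tau)$, a bit telling whether $a$ is allocated, and the restriction of $M_\tau$ to the visible expressions. The addresses in $\mathit{vadr}(\tau)\cup\{a\}$ are *tracked*. We write $\tau\preceq_a\sigma$ if

$$\tau \text{ and } \sigma \text{ have the same } a\text{-view, and } \mathcal F(\tau,c)\subseteq\mathcal F(\sigma,c) \text{ for all tracked } c.$$

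The valid pointer expressions are the unmarked pointer entries of the view. So the view determines the accessible expressions and the tracked addresses, and $\preceq_a$ is transitive. For the same reason, the memory parts of two views are equal exactly if *every expression on which the marked memories differ is hidden in both*.

The first two kinds of visible expression are those compared by $\sim$. The third supplies the remaining accessible pointers to $a$, which $\simeq_a$ compares. Hence

$$\tau\preceq_a\sigma\quad\iff\quad\tau\sim\sigma\ \text{ and }\ \tau\lessdot\sigma\ \text{ and }\ \tau\simeq_a\sigma. \tag{$*$}$$

### 4.2 Replaying Actions

A *replay* of an action is an action with the same thread and command. The replay of an allocation must also pick the same address and data value.

**Lemma 4.3 (Replay).** *Let $\tau\preceq_a\sigma$. Let $\tau.\mathit{act}\in[\![D]\!]_{\mathit{Adr}}$ be safe, and let $\sigma.\mathit{act}'\in[\![D]\!]_a$, where $\mathit{act}'$ is a replay of $\mathit{act}$. If $\mathit{act}$ allocates $b$, assume also $\mathcal F(\tau,b)\subseteq\mathcal F(\sigma,b)$. Then $\tau.\mathit{act}\preceq_a\sigma.\mathit{act}'$.*

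*Proof.* Both extended computations are safe, the second by pointer race freedom.

*Views.* The control locations and the allocation bit change in the same way on both sides. The two actions overwrite the same expressions, since these are determined by the command, the address picked, and the valid pointers.

They also store the same values, unless they copy from a source on which $M_\tau$ and $M_\sigma$ differ. Such a source is hidden although accessible. So on both sides it holds a marked value other than $a^\dagger$, and the target becomes hidden on both sides. A hidden expression that is not overwritten stays hidden by Lemma 4.1(1). All differences therefore remain hidden.

*Behaviors.* By Lemma 4.1(1) and the assumption on allocations, every address $c$ that is tracked after the step satisfies $\mathcal F(\tau,c)\subseteq\mathcal F(\sigma,c)$. We show that the step preserves this inclusion. This is clear if no event is emitted. For a free of an address other than $c$, it follows from (E3). For any other event $\mathit{ev}$ we have

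$$\mathcal F(h.\mathit{ev},c)=\{\,h'\mid \mathit{ev}.h'\in\mathcal F(h,c)\,\},$$

so appending $\mathit{ev}$ to both histories preserves the inclusion.

Only a call can emit different events, say $f(t,\bar u,\bar d)$ after $\tau$ and $f(t,\bar v,\bar d)$ after $\sigma$. In this case

$$\mathcal F(\mathcal H(\tau).f(t,\bar u,\bar d),c)\ \subseteq\ \mathcal F(\mathcal H(\sigma).f(t,\bar u,\bar d),c)\ \subseteq\ \mathcal F(\mathcal H(\sigma).f(t,\bar v,\bar d),c).$$

The first inclusion was just shown. The second is pointer race freedom, provided $u_i=v_i$ whenever the argument $p_i$ is valid or $v_i=c$.

For valid $p_i$, this holds because the views agree. Otherwise $M_\sigma(p_i)=c^\dagger$, so $c$ has been freed in $\sigma$ by Lemma 4.1(3). If $c\neq a$, then $c$ is valid and hence allocated by Lemma 4.1(2). But $\sigma$ can reuse only $a$. So $c=a$, the variable $p_i$ is visible, and $u_i=v_i$. ∎

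### 4.3 Eliding Untracked Addresses

An untracked address does not occur in the view. No visible expression holds it, marked or unmarked, and both of its selectors are hidden. We can therefore free it or rename it.

**Lemma 4.4 (Elision).**

1. *If $\tau.\mathit{act}\in[\![D]\!]_{\mathit{Adr}}$ and $\mathit{act}$ frees an address $b$ that is untracked after $\tau$, then $\tau.\mathit{act}\preceq_a\tau$.*
2. *If $b$ is untracked after $\sigma\in[\![D]\!]_a$, then $\sigma\preceq_a\sigma'$ for some $\sigma'\in[\![D]\!]_a$ in which $b$ does not occur.*

*Proof.* (1) No expression holds an unmarked $b$. So the free overwrites only the selectors of $b$, and they stay hidden. As $b\neq a$, the view is unchanged. The behaviors on tracked addresses are unchanged by (E3).

(2) Choose $b'\notin\{a,b\}$ that does not occur in $\sigma$, and obtain $\sigma'$ by exchanging $b$ and $b'$ throughout $\sigma$. The exchange preserves $\mathcal S$, because (E1) gives

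$$h\in\mathcal S\iff\epsilon\in\mathcal F(h,a)\iff\epsilon\in\mathcal F(h[b/b'],a)\iff h[b/b']\in\mathcal S.$$

It also preserves $\{a\}$ and the initial state. Apart from consulting $\mathcal S$ and $\{a\}$, the semantics and Definition 3.1 only store addresses, compare them for equality, and form their selectors. All of this commutes with the exchange.

By induction on the length, therefore, $\sigma'\in[\![D]\!]_a$, and its view is the view of $\sigma$ with $b$ and $b'$ exchanged. Both addresses are untracked after $\sigma$, so the two views are equal. The behaviors on tracked addresses are equal by (E1). ∎

### 4.4 The Reduction

**Proposition 4.5.** *Under the premises of §3.3, every $\tau\in[\![D]\!]_{\mathit{Adr}}$ is safe, and for every address $a$ there is $\sigma_a\in[\![D]\!]_a$ with $\tau\preceq_a\sigma_a$.*

*Proof.* We use induction on $\tau$, for all addresses at once. For $\tau=\epsilon$ take $\sigma_a=\epsilon$. Now let the claim hold for $\tau$, let $\tau.\mathit{act}\in[\![D]\!]_{\mathit{Adr}}$, and fix $a$. Only assignments dereference pointers, so safety needs an argument in the first case only.

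*Assignments, calls, and returns.* These require only that certain pointer variables hold addresses. A valid variable has the same value after $\tau$ and $\sigma_a$. An invalid one holds an address after $\sigma_a$ by Lemma 4.1(3). So $\mathit{act}$ can be replayed after $\sigma_a$. By pointer race freedom the replay dereferences no invalid variable, and hence neither does $\mathit{act}$. Lemma 4.3 applies.

*Freeing $b$.* If $b$ is tracked, then $\mathtt{free}(b)\in\mathcal F(\tau,b)\subseteq\mathcal F(\sigma_a,b)$. So the free can be replayed, and Lemma 4.3 applies. Otherwise $\tau.\mathit{act}\preceq_a\tau\preceq_a\sigma_a$ by Lemma 4.4(1).

*Allocating $b$.* The address $b$ is not allocated after $\tau$. If $b=a$, it is tracked and is not allocated after $\sigma_a$ either. So the allocation can be replayed, and Lemma 4.3 applies.

If $b\neq a$, it is untracked by Lemma 4.1(2). Lemma 4.4(2) gives $\sigma'\in[\![D]\!]_a$ with $\tau\preceq_a\sigma_a\preceq_a\sigma'$ in which $b$ does not occur. The allocation can be replayed after $\sigma'$. Moreover, (E2) turns $\mathcal F(\tau,a)\subseteq\mathcal F(\sigma',a)$ into $\mathcal F(\tau,b)\subseteq\mathcal F(\sigma',b)$. Again Lemma 4.3 applies.

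*Assertions.* If the assertion mentions no invalid pointer, its operands are visible. It can then be replayed after $\sigma_a$, and Lemma 4.3 applies.

Otherwise it compares an invalid $p$ with some $q$. By Lemma 4.1(3), $p$ holds an address $b$ after $\tau$. The same variables hold $b$ after $\tau$ and after $\sigma_b$, so the comparison has the same outcome in both. Hence $\sigma_b.\mathit{act}\in[\![D]\!]_b$, and Lemma 4.3 gives $\tau.\mathit{act}\preceq_b\sigma_b.\mathit{act}$. If $b=a$ we are done. If not, we apply Definition 3.5, which is possible since $\sigma_b\sim\tau\sim\sigma_a$. It yields $\rho\in[\![D]\!]_a$ and the last link in each of the following chains:

$$\tau.\mathit{act}\sim\sigma_b.\mathit{act}\sim\rho,\qquad \tau.\mathit{act}\lessdot\sigma_b.\mathit{act}\lessdot\rho,\qquad \tau.\mathit{act}\simeq_a\tau\simeq_a\sigma_a\simeq_a\rho .$$

The first two chains compose because $\sim$ is an equivalence and similar computations have the same valid addresses. For the third, note that an assertion changes neither $m$, nor $\mathit{ref}$, nor the allocated addresses, nor the history. This gives its first link. It also shows that $\tau.\mathit{act}$, $\tau$, and $\sigma_a$ have the same accessible expressions, so this chain composes too. By $(*)$ we get $\tau.\mathit{act}\preceq_a\rho$. ∎

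Together with $(*)$ and $[\![D]\!]_{\mathit{one}}\subseteq[\![D]\!]_{\mathit{Adr}}$, the proposition gives Lemma 5.19 and Theorem 5.20 of Meyer and Wolff [2019].

**Theorem 4.6 (Reduction).** *Let $[\![D]\!]_{\mathit{one}}$ be pointer race free and free from harmful ABAs, and let $\mathcal S$ support elision. Then each $\tau\in[\![D]\!]_{\mathit{Adr}}$ has, for each address $a$, a counterpart $\sigma\in[\![D]\!]_a$ with $\tau\sim\sigma$, $\ \tau\lessdot\sigma$, and $\tau\simeq_a\sigma$. In particular, $[\![D]\!]_{\mathit{Adr}}\sim[\![D]\!]_{\mathit{one}}$: every computation in either set is similar to one in the other.*

## 5 Varying the Premises

The proof of Theorem 4.6 is complete. We record two variants that follow by checking where the premises were used.

*Reduction compatibility.* Meyer and Wolff [2019, Appendix C.4] also prove the reduction under a more general premise. It keeps pointer race freedom and (E3), and replaces (E1), (E2), and Definition 3.5 by the following requirement. Let $b\neq a$, and let $\mathit{act}$ be an assertion or an allocation of $b$. Let $\tau.\mathit{act}\in[\![D]\!]_{\mathit{Adr}}$, $\ \sigma_b.\mathit{act}\in[\![D]\!]_b$, and $\sigma_a\in[\![D]\!]_a$ satisfy

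$$\tau\preceq_b\sigma_b,\qquad \tau.\mathit{act}\preceq_b\sigma_b.\mathit{act},\qquad \tau\preceq_a\sigma_a .$$

Then $\tau.\mathit{act}\preceq_a\rho$ must hold for some $\rho\in[\![D]\!]_a$.

Our induction covers this version too. It uses the replaced premises only for allocations and assertions with $b\neq a$. In both situations, its case $a=b$ provides $\tau.\mathit{act}\preceq_b\sigma_b.\mathit{act}$ without them, and the requirement finishes the step.

*Retired addresses.* Read literally, (E2) excludes the usual specifications, in which a free of $b$ must be preceded by a call to $\mathtt{retire}$ on $b$. For these, $h=\mathtt{retire}(t,b)$ and $h'=\epsilon$ permit the same behavior on $a\neq b$, yet only $h$ permits freeing $b$ at once. The proof needs less. Call $b$ *retired* in $h$ if some event $\mathtt{retire}(t,b)$ in $h$ has no later $\mathtt{free}(b)$.

**Corollary 5.1.** *Suppose that the computations in $[\![D]\!]_{\mathit{one}}$ call $\mathtt{retire}$ with valid pointers only. Then Theorem 4.6 remains true if (E2) is required only for addresses $b$ that are not retired in $h$.*

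*Proof.* Add to the claim of Proposition 4.5 that $\tau$ retires only through valid pointers. Like safety, this transfers from the replay in the first case of the induction. By Lemma 4.1(2), an address is then allocated whenever $\tau$ retires it. So an address that is not allocated after $\tau$ is not retired in $\mathcal H(\tau)$. The induction applies (E2) only to such addresses. ∎

## 6 Related Work

*Reductions for memory reuse.* Haziza et al. [2016] introduced validity and pointer races. They showed that race-free programs can be verified under garbage collection, where comparing an invalid pointer counts as a race. Parts (2) and (3) of Lemma 4.1 have counterparts in their work and in that of Meyer and Wolff.

The theorem and its premises are due to Meyer and Wolff [2019]. So is the plan of the induction: keep one computation per address, skip frees of invalid addresses, rename before an allocation, pass through two inclusions at a call, and borrow an assertion from the computation for the address it compares. Our contribution is the formulation by marked memories and views, with the resulting proofs in §4.1–§4.3, which replace their 26 auxiliary statements.

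Meyer and Wolff [2020, Theorem 4.1] present a reduction to garbage collection as a consequence of the theorem. The subject is also treated in the dissertation of Wolff [2021], which we were not able to consult. Our comparisons refer to the extended version of the 2019 paper, and we know of no simpler earlier proof.

*Proof techniques.* The general ingredients are familiar. Letting metadata travel with a pointer is standard in the dynamic detection of dangling pointers [Nagarakatte et al. 2010]. Lemma 4.3 has the shape of an unwinding argument for noninterference [Goguen and Meseguer 1984]. Invariance under permutations of values that are only stored and compared underlies symmetry reduction [Ip and Dill 1996]. Azevedo de Amorim et al. [2018] use renaming and independence from unreachable memory in their account of memory safety.

## 7 Conclusion

We have proved that, under pointer race freedom, elision support, and the absence of harmful ABAs, it suffices to consider computations that reuse a single address. With validity attached to values, the correspondence between memories is an equality of views. A replayed action preserves this equality, and freeing or renaming an untracked address does not affect it. The remaining steps are direct applications of the premises.

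## References

Arthur Azevedo de Amorim, Cătălin Hriţcu, and Benjamin C. Pierce. 2018. The Meaning of Memory Safety. In *POST*. arXiv:1705.07354.

Keir Fraser. 2004. *Practical Lock-Freedom*. Ph.D. Dissertation. University of Cambridge.

Joseph A. Goguen and José Meseguer. 1984. Unwinding and Inference Control. In *IEEE Symposium on Security and Privacy*.

Frédéric Haziza, Lukáš Holík, Roland Meyer, and Sebastian Wolff. 2016. Pointer Race Freedom. In *VMCAI* (LNCS 9583), 393–412. arXiv:1511.00184.

C. Norris Ip and David L. Dill. 1996. Better Verification through Symmetry. *Formal Methods in System Design* 9, 41–75.

Roland Meyer and Sebastian Wolff. 2019. Decoupling Lock-Free Data Structures from Memory Reclamation for Static Analysis. *PACMPL* 3, POPL, Article 58. Extended version: arXiv:1810.10807.

Roland Meyer and Sebastian Wolff. 2020. Pointer Life Cycle Types for Lock-Free Data Structures with Memory Reclamation. *PACMPL* 4, POPL, Article 68. Extended version: arXiv:1910.11714.

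Maged M. Michael. 2002. Safe Memory Reclamation for Dynamic Lock-Free Objects Using Atomic Reads and Writes. In *PODC*, 21–30.

Santosh Nagarakatte, Jianzhou Zhao, Milo M. K. Martin, and Steve Zdancewic. 2010. CETS: Compiler Enforced Temporal Safety for C. In *ISMM*.

Sebastian Wolff. 2021. *Verifying Non-blocking Data Structures with Manual Memory Management*. Ph.D. Dissertation. TU Braunschweig.
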